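# Sampling Is Not Optimization: A Polynomial Lower Bound for Log-Concave Sampling with Exact Convex Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex optimization scales to large datasets without loss of accuracy, so it is natural to try to build a sampler from a few calls to an optimizer. We prove that this is impossible for general log-concave targets. An algorithm in our model may solve exactly any convex program in which the energy appears at most $r$ times, and it uses $N$ copies of the energy in total. We show that sampling a smooth, strongly log-concave distribution on $\mathbb R^d$ to constant accuracy requires $Nr=\Omega(\sqrt d/\log d)$, even when the mode is known. A single sample can therefore cost $\tilde\Omega(\sqrt d)$ MAP estimates under arbitrary convex regularizers, and no reduction has subpolynomial overhead. For the proximal oracle and condition number $\kappa$ we prove the bound $\tilde\Omega(\sqrt{\min\{\kappa,d\}})$, whereas Gaussians need only polylogarithmically many calls.

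## 1 Introduction

Bayesian inference relies on Markov chain Monte Carlo (MCMC), whose cost is dominated by passes over the data. Stochastic gradient MCMC borrows minibatching from optimization to avoid these passes, and incurs bias (Welling and Teh, 2011; Chen et al., 2014). AMAGOLD (Zhang et al., 2020) removes the bias with an occasional full-batch correction. The goal behind this work is to make accurate sampling as scalable as optimization.

A reduction would achieve that goal in every setting at once. Suppose that a sample could be assembled from $d^{o(1)}$ small convex programs. Each program could be given to the best available solver, such as an accelerated variance-reduced method (Allen-Zhu, 2017), and sampling would inherit that solver's speed. Two facts make this plausible. Gaussians admit such a reduction with only logarithmic dependence on the condition number. Well-conditioned targets need only $d^{o(1)}$ gradients (OpenAI, 2026). What remains is ill-conditioning, which an exact solver appears to remove.

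We show that no such reduction exists (Table 1). Optimizers respond to energy, while a distribution can also be ill-conditioned through entropy. We construct targets in which this second kind of ill-conditioning is almost invisible to every small convex program.

| Targets | Exact proximal calls per sample |
|---|---|
| Gaussian, $\kappa=d$ | $O(\log^2 d)$ (Section 3) |
| Strongly log-concave, $\kappa=2$ | $d^{o(1)}$ (OpenAI, 2026) |
| Strongly log-concave, $\kappa=d$ | $\Omega(\sqrt d/\log d)$ (this paper) |

*Table 1: The cost of a sample at constant accuracy. Gradient queries count as calls.*

Our contributions are these:

- We prove a polynomial lower bound for samplers that solve arbitrary convex programs, including programs that couple many copies of the energy (Theorem 1).
- We prove that the $\sqrt\kappa$ lower bound known for gradients persists, up to a logarithm, under an exact proximal oracle when $\kappa\le d$ (Theorem 2).
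- We deduce a polynomial lower bound for sampling a convex body with a projection or optimization oracle (Corollary 3).
- We give a method for bounding the information in an exact minimizer, based on the sensitivity of a Hessian determinant.

## 2 Related Work

Many samplers call an optimizer. Examples include perturb-and-MAP (Papandreou and Yuille, 2010), randomize-then-optimize (Bardsley et al., 2014), proximal MCMC (Pereyra, 2016) and projected Langevin dynamics (Bubeck et al., 2018). The proximal sampler of Lee et al. (2021) instead calls a conditional *sampling* oracle. Guo et al. (2026) combine it with the construction of OpenAI (2026) to sample with $\kappa(d\kappa)^{o(1)}$ gradients. Chen et al. (2026) give high-accuracy guarantees for stochastic gradients and finite sums.

Existing query lower bounds concern local oracles. Chatterji et al. (2022) and Chen et al. (2026) treat noisy gradients. Chewi et al. (2023) and Zhou and Suzuki (2026) treat exact gradients, with high-dimensional bounds of order $\min\{\sqrt\kappa,d\}$ up to logarithms. Those bounds use Gaussian instances, which a proximal oracle makes easy. Talwar (2019) separates sampling from optimization for nonconvex energies. Woodworth and Srebro (2016) prove optimization lower bounds with proximal access to individual summands. We know of no earlier polynomial lower bound for log-concave sampling with optimization access to the whole energy.

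Our proof adapts two known ideas. Hiding the smallest singular value of a Gaussian matrix in its unexplored block is due to Braverman et al. (2020), and Chewi et al. (2023) applied it to sampling. The determinant formula for the law of a perturbed minimizer is of Kac–Rice type. It appears in objective perturbation (Chaudhuri et al., 2011) and in Bardsley et al. (2014).

## 3 Preliminaries

The target is $\pi(\theta)\propto\exp(-U(\theta))$ on $\mathbb R^d$. Let $\mathcal U(d,\kappa)$ be the class of smooth, even energies with $U(0)=0$ and $I\preceq\nabla^2U\preceq\kappa I$. The mode is thus known to be the origin.

**Convex programs.** A *program with $r$ copies* is a proper, lower semicontinuous, convex function $G:\mathbb R^{dr}\times\mathbb R^r\to(-\infty,\infty]$ that is nondecreasing in each of its last $r$ arguments. Given $G$, the oracle minimizes
$$f(\theta_1,\dots,\theta_r)=G\big(\theta_1,\dots,\theta_r,U(\theta_1),\dots,U(\theta_r)\big).$$
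It returns the exact minimizer, together with every $U(\theta_l)$ and $\nabla U(\theta_l)$. The programs posed must have unique minimizers whenever $U$ is in the class.

An *$(N,r)$-algorithm* uses at most $r$ copies per program and at most $N$ copies in total. It may be randomized and adaptive, and may perform any measurable computation between calls.

With one copy, an algorithm can evaluate a gradient by letting $G$ be the indicator of a point. It can also minimize $U+g$ for any convex regularizer or constraint $g$. In particular it can make a *proximal call*, which minimizes $U(\theta)+|\theta-z|^2/(2t)$ for any $z$ and $t>0$.

**Gaussians are easy.** If $U(\theta)=\theta^TH\theta/2$, a proximal call returns $(I+tH)^{-1}z$. A combination of $O(\log(2\kappa)\log(1/\eta))$ such resolvents approximates $H^{-1/2}$ to relative error $\eta$ (Hale et al., 2008). Applying it to a standard Gaussian vector, with $\eta$ a small multiple of $d^{-1/2}$, gives an accurate sample.

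**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values $\sigma_1\le\sigma_2\le\cdots$ are listed in *increasing* order. The orthogonal projection onto $X$ is $\Pi_X$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 What a Minimizer Reveals

An exact minimizer depends on the energy globally, so the usual arguments for local oracles do not apply. Our first step is to replace exact answers by answers that have a density.

Call a program *regular* if $G$ is $C^2$ and $G-\eta\sum_l|\theta_l|^2$ is convex for some $\eta>0$. A *perturbed algorithm* chooses its programs deterministically from a finite list of regular ones. At call $j$ it receives the minimizer of $f_j(\boldsymbol\theta)-\tau_j\langle\zeta_j,\boldsymbol\theta\rangle$, with the exact values and gradients of $U$ there. Here $\tau_j>0$, and the $\zeta_j$ are independent standard Gaussians that it does not observe.

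**Lemma 1.** *Let $\omega$ be a random element of a compact metric space. Let $U_\omega$ be convex, with $U_\omega(\theta)$ and $\nabla U_\omega(\theta)$ jointly continuous. For every deterministic $(N,r)$-algorithm with binary output and every $\eta>0$, some perturbed $(N,r)$-algorithm has the same output with probability at least $1-\eta$. If the original uses only gradient and proximal calls, the perturbed one uses only proximal calls.*

**Lemma 2.** *For convex $U\in C^2$, the points returned to a perturbed algorithm have joint density*
$$\prod_j\varphi_{\tau_j}\big(\nabla f_j(\boldsymbol\theta^j)\big)\,\det\Big(M_j+\bigoplus_{l}w_l\nabla^2U(\theta_l)\Big).\tag{1}$$
*Here $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2I)$, and $l$ ranges over the copies in call $j$. The vectors $\nabla f_j(\boldsymbol\theta^j)$, the weights $w_l\ge0$ and the matrices $M_j\succ0$ are determined by the returned points, values and gradients.*

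Both lemmas are proved in Appendix B. By (1), everything a solver reveals beyond values and gradients passes through a determinant. For $U=|A\theta|^2/2$, a proximal call contributes $\det(A^TA+I/t)$, which is very sensitive to $\sigma_1(A)$ when $t$ is large. We therefore seek energies whose *samples* are sensitive to $\sigma_1(A)$ and whose *determinants* are not.

## 5 The Lower Bound

Split the dimension as $d=m+n$, where $n$ is a large constant times $m^2$. Let $\delta$ be a small constant times $1/r$. Fix a smooth convex function $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. Put $\ell(t)=\log(1+e^t)$. For $x\in\mathbb R^m$ and $s\in\mathbb R^n$, define
$$\psi(t)=\rho\Big(\frac{|t|-1}{\delta}\Big),\qquad \Gamma(s)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1{\delta n}\sum_{i=1}^n\sum_{\pm}\ell\Big(\frac{\pm s_i-1}{\delta}-\tau\Big)\Big\},$$
$$\Phi(x,s)=\sum_{i=1}^n\psi(s_i)+n\,\rho\Big(\frac{|x|^2}{n}+\Gamma(s)-K-1\Big)+\frac{|x|^2+|s|^2}{2n}.\tag{2}$$
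The absolute constant $K$ is fixed in Appendix C. The first term of $\Phi$ confines $s$ to a cube with soft walls. The function $\Gamma$ is a smoothed conditional value-at-risk (Rockafellar and Uryasev, 2000), and it is large when many coordinates touch a wall. We call the second term of $\Phi$ the *mask*.

The function $\Phi$ is public. The hidden parameters are matrices $A\in\mathbb R^{m\times m}$, $P\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$. With $\epsilon=d^{-4}$, set
$$V(x,s)=\Phi(x,s)+\tfrac12|Ax-Ps|^2,\qquad U(x,y)=V\Big(x,\frac{y-Bx}{\epsilon}\Big).\tag{3}$$
Drawing the three matrices at random gives our main result, proved in Appendix D.

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose that an $(N,r)$-algorithm outputs a point whose law is within total variation distance $1/4$ of $\pi$, for every $U\in\mathcal U(d,d^{12})$. Then*
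$$Nr\ge \frac{c\sqrt d}{\log d}.$$
*In particular $N=\tilde\Omega(d^{1/4})$, however the copies are grouped into programs.*

**Connection to previous methods.** The case $r=1$ covers implicit and proximal Langevin steps, MAP estimation under random linear perturbations or convex priors, and Metropolis-Hastings corrections that use values and gradients. Larger $r$ covers convexly coupled particles, and mean-field Gaussian variational inference with $r$ fixed Monte Carlo draws.

**Illustrating the construction.** Under $\pi$ the mask is typically off, and $s$ is nearly uniform on the cube. Then $Ps$ is nearly an isotropic Gaussian, so $x$ has covariance comparable to $(A^TA+I/n)^{-1}$. A sample therefore reveals the scale of $\sigma_1(A)$.

This confinement of $Ps$ is entropic: inside the cube, moving $s$ costs almost nothing. An optimizer can thus compensate for any change in $Ax$ by moving $s$. To detect $\sigma_1(A)$, a program must hold $s$ still and leave $x$ free. It cannot do so with a regularizer, because $s=(y-Bx)/\epsilon$ and $B$ is hidden. It could press most coordinates against the walls, but that switches on the mask, which restrains $x$ too.

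### 5.1 Condition Number Analysis

The matrix $B$ is needed only against anisotropic regularizers. Without it the condition number is $O(n)$, which gives the next result (Appendix E).

**Theorem 2.** *Let $k=\min\{d,\kappa\}$ be sufficiently large. Any algorithm that uses gradient and exact proximal calls, and samples within total variation distance $1/4$ for every $U\in\mathcal U(d,\kappa)$, needs $\Omega(\sqrt k/\log k)$ calls.*

The step sizes are unrestricted. At $\kappa=d$, the proximal complexity thus lies between $\tilde\Omega(\sqrt d)$ and the bound $d^{1+o(1)}$ of Guo et al. (2026). Zhou and Suzuki (2026) ask whether non-quadratic energies are harder than Gaussians for gradient queries. For proximal queries, Theorem 2 shows that they are exponentially harder.

### 5.2 Consequences in Practice

**Constrained sampling.** Constraints are usually accessed through projection or linear optimization. Theorem 1 limits both (Appendix F).

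**Corollary 3.** *Consider symmetric convex bodies $\mathcal B\subset\mathbb R^d$ whose circumradius and inverse inradius are polynomially bounded. Suppose that an oracle minimizes over $\mathcal B$ any lower semicontinuous convex function that has a unique minimizer there. Sampling uniformly from $\mathcal B$ within total variation distance $1/5$ requires $\Omega(d^{1/4}/\log d)$ calls in the worst case.*

**Minibatch methods.** Theorem 1 rules out transferring the guarantees of finite-sum optimizers to sampling, with subpolynomial overhead, by using them as black boxes. It does not cover algorithms that also take many uncounted minibatch steps, as AMAGOLD does. It is therefore not a lower bound on finite-sum gradient complexity.

## 6 Conclusion

Exact convex optimization does not make log-concave sampling cheap: one sample can require polynomially many copies of the energy. Samplers that approach the cost of optimization must use more than the solutions of small convex programs. We do not know whether the exponent $1/2$ in Theorem 1 is optimal, or whether the factor $r$ can be removed.

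# Appendix

## A Background on Gaussian Matrices and Polynomials

We use three standard facts.

**(F1)** Consider an $a\times b$ standard Gaussian matrix with $a\le b$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt a+t$ of $\sqrt b$ (Davidson and Szarek, 2001).

**(F2)** If $A$ is $m\times m$ with independent $\mathcal N(0,1/m)$ entries, then $\mathbf P(\sigma_i(A)\le\beta i/m)\le(C\beta)^{i^2}$ for all $i$ and $\beta>0$ (Szarek, 1991).

**(F3)** If $S$ is $k\times k$ with independent $\mathcal N(0,1/m)$ entries, then its singular vectors can be taken independent of its singular values. The squared singular values have density proportional to $\prod_i\lambda_i^{-1/2}e^{-m\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$.

The determinants in (1) will be polynomials in the hidden matrices. The next lemma controls such factors.

**Lemma 4.** *Let $\zeta$ be a standard Gaussian vector. Let $p_1,\dots,p_q$ be nonnegative polynomials whose degrees sum to at most $k\ge1$, and put $p=\prod_jp_j$.*

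*(a) For every event $E$, $\mathbf E[p(\zeta)1_E]\le3^k\,\mathbf P(E)^{1/2}\,\mathbf Ep(\zeta)$.*

*(b) If $|h_j|\le1/(8k^3)$ for all $j$, then $\mathbf E\prod_jp_j(\zeta+h_j)\ge\frac14\mathbf Ep(\zeta)$.*

*Proof.* (a) Hypercontractivity gives $\|p\|_4\le3^{k/2}\|p\|_2$. Together with $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, this yields $\|p\|_2\le3^k\|p\|_1$. Now apply Cauchy–Schwarz.

(b) Assume $p\not\equiv0$, and let $\nu$ be the Gaussian law reweighted by $p$. On any line, $p=|f|^2$ for a complex polynomial $f$ of degree at most $k/2$. Expand $f$ in the orthonormal Hermite polynomials, each of which is bounded in absolute value by $e^{t^2/4}$ (Indritz, 1961). Cauchy–Schwarz then bounds the conditional density of $\nu$ on the line by $(k/2+1)/\sqrt{2\pi}\le k$.

For each $j$ with $h_j\ne0$, apply this bound to lines in direction $h_j$, and put $u=1/(4k^2)$. The coordinate along such a line is within $u$ of a complex root of $p_j$ with $\nu$-probability at most $2uk\deg p_j$. So with $\nu$-probability at least $1/2$ this happens for no $j$. On that event, factoring each $p_j$ along its line gives
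$$\prod_j\frac{p_j(\zeta+h_j)}{p_j(\zeta)}\ge\Big(1-\frac1{2k}\Big)^k\ge\frac12.$$
Taking the expectation under $\nu$ proves (b). ∎

## B Proof of Results in Section 4

*Proof of Lemma 1.* Pad the algorithm with empty calls, so that the number of calls is fixed. Let $a_1,a_2,\dots$ be its exact answers. We prove the following claim by induction on $j$: for every $\eta>0$, some perturbed algorithm obtains $(a_1,\dots,a_j)$ within distance $\eta$, with probability at least $1-\eta$.

*Decoding.* Suppose that the claim holds for $j$. Then any finitely valued measurable function of $(a_1,\dots,a_j)$ can be computed with arbitrarily small failure probability. To do so, choose compact subsets of its level sets that together carry almost all the probability. These sets are a positive distance apart, so it suffices to select the one nearest to the approximate answers.

*Regularizing the next call.* Let $G$ be program $j+1$. Form its Moreau envelope with parameter $1/k$, mollify it with uniform error at most $1/k$, and add $\sum_l|\theta_l|^2/k$. The result $G_k$ is a regular program.

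The envelopes increase to $G$, so the objectives of $G_k$ epi-converge to that of $G$. They are convex and the limit has a unique minimizer. Hence the minimizers converge (Rockafellar and Wets, 1998, 7.32–7.33). Fix $k$ so large that the answer to $G_k$ is close to $a_{j+1}$ with high probability. A proximal call is already regular, and a gradient call can be replaced by a proximal call with step $1/k$.

*Passing to a finite list.* The answer to a regular program is a continuous function of $\omega$, and the space of such functions is separable in the uniform norm. Outside an event of small probability, we can therefore replace $G_k$ by one of finitely many regular programs whose answer is uniformly close. The index of that program is a finitely valued function of $(a_1,\dots,a_j)$, so it can be decoded. By strong convexity, a small enough $\tau_{j+1}$ changes the answer arbitrarily little with high probability. This completes the induction.

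Finally, decode the binary output. If a decoding error would cause the budget to be exceeded, stop and output $0$. ∎

*Proof of Lemma 2.* Given the earlier answers, $f_j$ is $C^2$ and strongly convex. Thus $\nabla f_j$ is a diffeomorphism, and the answer solves $\nabla f_j(\boldsymbol\theta)=\tau_j\zeta_j$. Its conditional density is $\varphi_{\tau_j}(\nabla f_j)\det\nabla^2f_j$.

By the chain rule, $\nabla^2f_j=J^T(\nabla^2G_j)J+\bigoplus_lw_l\nabla^2U(\theta_l)$. Here $w_l\ge0$ is the derivative of $G_j$ in its $l$-th energy argument, and $J$ is the Jacobian of $\boldsymbol\theta\mapsto(\boldsymbol\theta,(U(\theta_l))_l)$. Regularity makes the first term positive definite. ∎

## C Properties of the Hard Energies

Let $\nu$ be the law on $\mathbb R^n$ with density proportional to $\exp(-\sum_i\psi(s_i))$. Under $\nu$, the variable $t_i=(|s_i|-1)/\delta$ has density at most $\delta e^{-\rho(t)}$. Since $\rho(t)\ge\max\{0,t-1\}$,
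$$\mathbf Ee^{\ell(t_i)/2}\le1+\delta\int\big(\sqrt{1+e^t}-1\big)e^{-\rho(t)}\,dt\le1+C\delta.$$
Taking $\tau=0$ shows that $\Gamma(s)\le\frac2{\delta n}\sum_i\ell(t_i)$. By Chernoff's bound, we can fix an absolute constant $K>0$ with
$$\nu(\Gamma>K)\le e^{-\delta n}.\tag{4}$$
Set $\delta=e^{-K-2}/(4r)$.

**Lemma 5.** *The function $\Phi$ is smooth and even, with $\Phi(0)=0$ and $I/n\preceq\nabla^2\Phi\preceq C\delta^{-3}I$. At every point,*
$$\nabla^2\Phi=\begin{pmatrix}\mu I&0\\0&H\end{pmatrix}+\beta gg^T,\qquad g=\begin{pmatrix}2x/n\\\nabla\Gamma(s)\end{pmatrix},$$
*where $\mu>0$, $\beta\ge0$ and $0\prec H\preceq\operatorname{diag}(h)$ for a vector $h$. Moreover, there is a set $\mathcal C$ of at most $n/(4r)$ coordinates such that*
$$\sum_{i\notin\mathcal C}\frac{h_i}{\mu}\le\frac{Cn}{\delta^2}.\tag{5}$$

*Proof.* The minimum defining $\Gamma$ is unique and nondegenerate, so $\Gamma$ is smooth, even and convex. In particular $\Gamma(0)=\min\Gamma\le K$, which gives $\Phi(0)=0$.

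At the minimizing $\tau$, the $2n$ values of $\ell'$ sum to $\delta n$. We also have $0\le\ell''\le\ell'\le1$, and minimizing over $\tau$ can only decrease the Hessian in $s$. Therefore
$$\nabla^2\Gamma\preceq\operatorname{diag}(\gamma),\qquad \gamma_i\le\frac2{\delta^3n},\qquad\sum_i\gamma_i\le\frac1{\delta^2},\qquad|\nabla\Gamma|^2\le\frac1{\delta^3n}.$$

Let $a$ be the argument of $\rho$ in the mask. The stated form of the Hessian holds with
$$\mu=2\rho'(a)+\frac1n,\qquad\beta=n\rho''(a),\qquad h_i=\psi''(s_i)+n\rho'(a)\gamma_i+\frac1n.$$
Since $\ell(t)\ge\max\{t,0\}$, we have $\Gamma\ge-1/\delta$. If $\beta\ne0$ then $a\le1$, and so $|x|^2\le Cn/\delta$. Together with $\psi''\le C/\delta^2$, this proves the bounds on $\nabla^2\Phi$.

If $a\ge1$, then $\mu\ge2$ and (5) holds with $\mathcal C$ empty. Otherwise $\Gamma(s)<K+2$, and we take $\mathcal C=\{i:|s_i|\ge1\}$. Outside $\mathcal C$ we have $\psi''(s_i)=0$, which gives (5). To bound its size, put $b=|\mathcal C|/(\delta n)$. If $b\ge1$, Bernoulli's inequality gives
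$$\Gamma(s)\ge\inf_\tau\{\tau+b\log(1+e^{-\tau})\}\ge\log b.$$
Hence $|\mathcal C|\le e^{K+2}\delta n=n/(4r)$. ∎

Let $\Omega$ be the compact set where $\|A\|\le3$, $\|P\|\le3$ and $\|B\|\le3\sqrt n$. Call $A$

- *typical* if $\|A\|\le3$ and $\sigma_i(A)\ge c_0i/m$ for all $i$;
- *degenerate* if $\sigma_1(A)^2\le1/n$.

By (F1) and (F2), we can fix $c_0$ so that a matrix with independent $\mathcal N(0,1/m)$ entries is typical with probability at least $0.9$ for large $m$.

**Lemma 6.** *There is an absolute constant $K_1\ge\max\{1,c_0^{-2}\}$ with the following property. Let $m$ be large, $K_1m^2\le n\le3K_1m^2$, $r\le\sqrt m$ and $(A,P,B)\in\Omega$. Under $\pi_V\propto e^{-V}$, the event $|x|\le\sqrt n/100$ has probability at least $0.95$ if $A$ is typical, and at most $0.05$ if $A$ is degenerate.*

*Proof.* *Typical case.* Let $Q$ be the law of $(x,s)$ with $s\sim\nu$ and $x=A^{-1}(Ps+\zeta)$, where $\zeta$ is an independent standard Gaussian. The coordinates of $s$ are independent and centered, with bounded variance. Hence
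$$\mathbf E_Q|x|^2\le C\|A^{-1}\|_F^2\le Cm^2.$$
We have $\pi_V\propto e^{-W}Q$, where $W\ge0$ is the sum of the last two terms of (2). For large $K_1$, the event $\{\Gamma\le K,\ |x|^2\le n,\ |s|^2\le Cn\}$ has $Q$-probability at least $1/2$, and $W\le C$ on it. Thus $\pi_V\le CQ$, with $C$ independent of $K_1$. Markov's inequality gives $\pi_V(|x|>\sqrt n/100)\le C/K_1\le0.05$.

*Degenerate case.* The $s$-marginal of $\pi_V$ is proportional to $z(s)\nu(ds)$, where
$$z(s)=\int e^{-W-|Ax-Ps|^2/2}\,dx\le(2\pi n)^{m/2}.$$
The event $\{\Gamma\le K,\ |s|^2\le Cn,\ |Ps|^2\le Cm\}$ has $\nu$-probability at least $1/2$. On it, integrating over $|x|\le1$ gives $z(s)\ge e^{-Cm\log m}$. Since $\delta n\ge cm^{3/2}$, inequality (4) yields
$$\pi_V(\Gamma>K)\le e^{Cm\log m-\delta n}=o(1).$$

Choose a unit vector $v$ with $|Av|^2\le1/n$, and write $x=x_\perp+tv$. Condition on $s$ and $x_\perp$, with $\Gamma(s)\le K$ and $|x_\perp|\le\sqrt n/2$. Let $p(t)$ be the conditional density. For $|t|\le\sqrt n/2$ the mask vanishes, so $(-\log p)''\le2/n$ there. For $|t|\le\sqrt n/100$ it follows that
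$$1\ge\int_0^{\sqrt n/4}\big(p(t+u)+p(t-u)\big)\,du\ge2p(t)\int_0^{\sqrt n/4}e^{-u^2/n}\,du.$$
Thus $p(t)\le2.2/\sqrt n$, and $\pi_V(|x|\le\sqrt n/100)\le0.044+o(1)$. ∎

## D Proof of Theorem 1

Take $m=\lfloor\sqrt{d/(2K_1)}\rfloor$ and $n=d-m$. Give $A$, $P$ and $B$ independent centered Gaussian entries, with variances $1/m$, $1/n$ and $1$ respectively. The energy (3) is convex for all values of these matrices, so a perturbed algorithm is defined on every instance.

**Proposition 7.** *There is an absolute constant $c_1\in(0,1)$ with the following property. For any perturbed $(N,r)$-algorithm with $Nr\le c_1m/\log m$, and any event $\mathcal E$ determined by its answers,*
$$\mathbf P(\mathcal E,\ A\text{ typical})\le96K_1\,\mathbf P(\mathcal E,\ A\text{ degenerate})+o(1).$$
*The error term is uniform over algorithms as $m\to\infty$.*

*Proof of Theorem 1.* We may assume $1\le r\le N$. Suppose that $Nr<c\sqrt d/\log d$ for a small constant $c$. Then $r\le\sqrt m$. Write
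$$L_B=\begin{pmatrix}I&0\\B&\epsilon I\end{pmatrix},\qquad U=V\circ L_B^{-1}.$$
On $\Omega$ we have $\|L_B\|\le4\sqrt d$ and $\|L_B^{-1}\|\le4\sqrt d/\epsilon$. By Lemma 5,
$$\frac1{16d^2}I\preceq\nabla^2U\preceq C\delta^{-3}d^9I,\qquad\delta^{-3}\le Cd^{3/4}.$$
After a fixed rescaling of $\theta$, all these energies belong to $\mathcal U(d,d^{12})$.

The $x$-marginals of $e^{-U}$ and $e^{-V}$ agree. By Lemma 6, the sampler's output satisfies $|x|\le\sqrt n/100$ with probability at least $0.7$ on typical instances in $\Omega$. On degenerate instances in $\Omega$, this probability is at most $0.3$.

Fix $\eta=1/(1000K_1)$. A majority vote over a constant number of runs gives a test that misclassifies with probability at most $\eta$. Fix its random seed so that its average error under the prior is at most $\eta$, and apply Lemma 1 on $\Omega$. By (F1), $\mathbf P(\Omega^c)=o(1)$. The event $\mathcal E$ that the resulting perturbed algorithm reports "typical" therefore satisfies
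$$\mathbf P(\mathcal E,\ A\text{ typical})\ge0.9-3\eta,\qquad\mathbf P(\mathcal E,\ A\text{ degenerate})\le3\eta.$$
For small $c$, the repeated algorithm meets the budget of Proposition 7. This is a contradiction. ∎

We prove Proposition 7 in four steps.

### D.1 The posterior

Let $(x_l,y_l)$ be the returned points, of which there are at most $N$. Reveal the following additional information, in order.

1. Reveal $A$ and $B$ on $X=\operatorname{span}\{x_l\}$. This determines $s_l=(y_l-Bx_l)/\epsilon$ and $\xi_l=(x_l,s_l)$.
2. Reveal $P$ on $\Sigma=\operatorname{span}\{s_l\}$.
3. Reveal $A^T$ and $P^T$ on $Y=AX+P\Sigma$. This determines every $V(\xi_l)$ and $\nabla V(\xi_l)$.
4. Reveal $B^T$ on $Z=\Sigma+P^TY+\operatorname{span}\{\nabla_sV(\xi_l),\nabla\Gamma(s_l)\}$. This determines every $\nabla U(x_l,y_l)$.

Note that $\dim Y\le2N$ and $\dim Z\le5N$. Let $\mathcal T$ consist of the points and the revealed data. It determines $\mathcal E$, all $M_j$ and $w_l$, and the Gaussian factors in (1).

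For fixed points, these four stages are adaptive linear observations of Gaussian matrices. Under the prior, the unrevealed blocks
$$A'=\Pi_{Y^\perp}A\Pi_{X^\perp},\qquad P'=\Pi_{Y^\perp}P\Pi_{\Sigma^\perp},\qquad B'=\Pi_{Z^\perp}B\Pi_{X^\perp}$$
are therefore conditionally independent centered Gaussians with their original variances. By Lemma 2 and Bayes' rule, their law given $\mathcal T$ is this Gaussian law reweighted by $\prod_jD_j$, where
$$D_j=\det\Big(\mathbf L_B^TM_j\mathbf L_B+\bigoplus_lw_l\big(R^TR+\nabla^2\Phi(\xi_l)\big)\Big),\qquad R=[\,A,\,-P\,].\tag{6}$$
Here $l$ ranges over the $r_j$ copies in call $j$, and $\mathbf L_B$ is the direct sum of $r_j$ copies of $L_B$. We have used that $\det L_B$ does not depend on $B$.

Each $D_j$ is a positive polynomial. Its degree in $B'$ is at most $2mr_j$, since $B'$ enters linearly through $mr_j$ rows and $mr_j$ columns. Its degree in $P'$ is also at most $2mr_j$. This follows from $\det(Q+\mathbf R^T\mathbf R)=\det Q\,\det(I+\mathbf RQ^{-1}\mathbf R^T)$, because $\mathbf R=\bigoplus_l\sqrt{w_l}R$ has $mr_j$ rows.

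### D.2 Every call leaves many coordinates free

Apply Lemma 5 at each $\xi_l$, obtaining $\mu_l,H_l,h_l,g_l,\mathcal C_l$. Within call $j$, the sets $\mathcal C_l$ cover at most $n/4$ coordinates. By (5) and Markov's inequality, there is a set of at least $n/2$ coordinates $i$ on which $\sum_lh_{li}/\mu_l\le Cr_j/\delta^2$.

Let $F_j$ be the space of vectors that are supported on this set and orthogonal to $Z$. It is determined by $\mathcal T$ and has dimension at least $n/3$. By Cauchy–Schwarz,
$$\sum_l\big|\mu_l^{-1/2}H_l^{1/2}v\big|\le\frac{Cr_j}{\delta}|v|\qquad\text{for }v\in F_j.\tag{7}$$

Since $F_j$ is orthogonal to $\Sigma+P^TY$, the matrices $P$ and $P'$ agree on $F_j$. Call $P'$ *good* if every map $P:F_j\to Y^\perp$ has a right inverse of norm at most $10$. By (F1), this fails with Gaussian probability at most $2Ne^{-n/20}$. Apply Lemma 4(a) with $A'$ and $B'$ fixed. Since $mN=o(n)$, we get
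$$\mathbf P(P'\text{ is not good}\mid\mathcal T)\le3^{2mN}\big(2Ne^{-n/20}\big)^{1/2}=o(1).\tag{8}$$

From now on, fix $\mathcal T$ and a good $P'$. The posterior law of $A'$ is the Gaussian law reweighted by
$$\mathcal L(A)=\mathbf E_{B'}\prod_jD_j(A,B),$$
where the expectation is over Gaussian $B'$.

### D.3 The determinants are insensitive to $A$

We claim that if $\Delta=\Pi_{Y^\perp}\Delta\Pi_{X^\perp}$ and $\|\Delta\|\le3$, then
$$\mathcal L(A+\Delta)\ge\tfrac14\exp\big(-CNr\|\Delta\|_*\big)\,\mathcal L(A).\tag{9}$$

For call $j$, compose $\Delta$ with the right inverse of $P|_{F_j}$. This gives a map $E_j:\mathbb R^m\to F_j$ that vanishes on $X$ and satisfies $PE_j=\Delta$. Its nuclear and Frobenius norms are at most $10$ times those of $\Delta$. Put
$$T_t=\begin{pmatrix}I&0\\tE_j&I\end{pmatrix}.$$
Then $\det T_t=1$, and
$$[\,A+\Delta,\,-P\,]\,T_1=R,\qquad L_BT_1=L_{B+\epsilon E_j},\qquad T_t^Tg_l=g_l.$$
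The last identity holds because $\nabla\Gamma(s_l)\in Z$. Define the positive definite matrices
$$\mathcal H_t=\mathbf L_{B+\epsilon E_j}^TM_j\mathbf L_{B+\epsilon E_j}+\bigoplus_lw_l\big(R^TR+T_t^T\nabla^2\Phi(\xi_l)T_t\big).$$
By definition, $\det\mathcal H_0=D_j(A,B+\epsilon E_j)$. Changing variables by $T_1$ in every copy in (6) shows that $\det\mathcal H_1=D_j(A+\Delta,B)$.

Let the following two maps act on the coordinates of copy $l$:
$$W_l=\sqrt{w_l}\,H_l^{1/2}[\,tE_j,\ I\,],\qquad \widetilde W_l=\sqrt{w_l\mu_l}\,[\,I,\ 0\,].$$
The only part of $\mathcal H_t$ that depends on $t$ is $\sum_lW_l^TW_l$, and $\dot W_l=\mu_l^{-1/2}H_l^{1/2}E_j\widetilde W_l$. The matrix $\mathcal H_t$ dominates both $W_l^TW_l$ and $\widetilde W_l^T\widetilde W_l$, so $\|\widetilde W_l\mathcal H_t^{-1}W_l^T\|\le1$. Therefore
$$\Big|\frac{d}{dt}\log\det\mathcal H_t\Big|=2\Big|\sum_l\operatorname{tr}\big(\dot W_l\mathcal H_t^{-1}W_l^T\big)\Big|\le2\sum_l\big\|\mu_l^{-1/2}H_l^{1/2}E_j\big\|_*\le\frac{Cr_j}{\delta}\|\Delta\|_*.$$
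The last step applies (7) to the left singular vectors of $E_j$. Integrating in $t$, summing over $j$, and using $1/\delta\le Cr$, we obtain
$$\prod_jD_j(A+\Delta,B)\ge e^{-CNr\|\Delta\|_*}\prod_jD_j(A,B+\epsilon E_j).$$

Each $E_j$ is independent of $B'$, vanishes on $X$, and has range in $Z^\perp$. Hence $\epsilon E_j$ is a fixed shift of the Gaussian block $B'$. Its norm is at most $30\sqrt m\,d^{-4}\le1/(8d^3)$. The degrees in $B'$ sum to at most $2mN\le d$. Lemma 4(b) now gives (9).

### D.4 The smallest singular value remains uncertain

*A square unexplored block.* Almost surely $A$ is invertible. Then $\mathcal K=(A^TY)^\perp$ has dimension $k=m-\dim Y\ge m/2$, and it is determined by $\mathcal T$. Since $A\mathcal K\subseteq Y^\perp$ and $AX\subseteq Y$, we have $\mathcal K\cap X=\{0\}$. Thus $\mathcal K'=\Pi_{X^\perp}\mathcal K$ also has dimension $k$.

Let $S:\mathcal K'\to Y^\perp$ be the restriction of $A'$, and condition on the rest of $A'$. Then $S$ is a $k\times k$ Gaussian matrix reweighted by $\mathcal L$. For $v\in\mathcal K$ we have $Av=S\Pi_{X^\perp}v$ and $|v|\ge|\Pi_{X^\perp}v|$. The min-max principle gives
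$$\sigma_i(A)\le\sigma_i(S)\qquad(1\le i\le k).\tag{10}$$

*Shifting its spectrum.* Put $\lambda_i=\sigma_i(S)^2$. Condition further on the singular vectors of $S$ and on all gaps $\lambda_i-\lambda_1$. Only $\lambda=\lambda_1$ remains random. Write $A_\lambda$ for the corresponding matrix and $b_i$ for the gaps. By (F3), the density of $\lambda$ is
$$p(\lambda)\propto\mathcal L(A_\lambda)\,e^{-mk\lambda/2}\prod_i(\lambda+b_i)^{-1/2}.$$

Suppose that $A_\lambda$ is typical and $0<\lambda'<1/n$. By (10), $\lambda\ge c_0^2/m^2\ge1/n$, so $t=\lambda-\lambda'$ is positive. The matrix $\Delta=A_{\lambda'}-A_\lambda$ satisfies $\|\Delta\|\le\sqrt\lambda\le3$. Using (10) again,
$$\|\Delta\|_*=\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i-t}\big)\le t\sum_i\frac1{\sigma_i(A_\lambda)}\le Ct\,m\log m.$$
For small enough $c_1$, inequality (9) therefore gives
$$p(\lambda')\ge\tfrac14\exp\Big(\frac{m^2t}{4}-Cc_1m^2t\Big)p(\lambda)\ge\tfrac14e^{m^2t/8}p(\lambda).$$
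Integrating over the values of $\lambda$ for which $A_\lambda$ is typical, we find
$$\int_{\text{typical}}p(\lambda)\,d\lambda\le\frac{32}{m^2}\,p(\lambda').$$

Now average over $\lambda'\in(0,1/n)$. By (10), every such $A_{\lambda'}$ is degenerate. So the conditional probability that $A$ is typical is at most $32n/m^2\le96K_1$ times the conditional probability that it is degenerate. Multiplying by $1_{\mathcal E}$, taking expectations and adding (8) proves Proposition 7. ∎

## E Proof of Theorem 2

Take $r=1$ and $U=V$, so that $\delta$ is an absolute constant and $B$ is absent. When $\|A\|,\|P\|\le3$, Lemma 5 bounds the condition number by $Cn$. Choose $m$ of order $\sqrt{\min\{d,\kappa\}}$ and $n=\lceil2K_1m^2\rceil$, so that $m+n\le d$ and $Cn\le\kappa$. Fill any remaining coordinates with a known quadratic. Gradient and proximal calls split over these coordinates, so we can ignore them.

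By Lemma 1, we may assume that the perturbed algorithm makes only proximal calls. Then (6) becomes
$$D_j=\det\big(R^TR+\nabla^2\Phi(\xi_j)+I/t_j\big).$$
Absorb $I/t_j$ into $\nabla^2\Phi(\xi_j)$. This adds $1/t_j$ to $\mu$ and to each $h_i$. It increases each ratio $h_i/\mu$ by at most $1$, so (5) still holds.

Appendix D now applies with $s_l=y_l$, with every occurrence of $B$ deleted, and without the term involving $M_j$. In particular, Section D.3 gives (9) directly, with no need for Lemma 4(b). Lemma 6 and the majority test then force $N\ge cm/\log m$. ∎

## F Proof of Corollary 3

Let $d'=\lfloor\sqrt d/2000\rfloor$ and $k=d-d'$, so that $k\ge10^6d'^2$. For $U\in\mathcal U(d',d'^{12})$, consider
$$\mathcal B=\{(\theta,z)\in\mathbb R^{d'}\times\mathbb R^k:\ |z|\le1-U(\theta)/k\}.$$
This body is convex and symmetric. It contains the ball of radius $d'^{-6}/2$ and lies in the ball of radius $\sqrt{2k+1}$.

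Minimizing $g$ over $\mathcal B$ is the one-copy program $G(\theta,u)=\min\{g(\theta,z):|z|\le1-u/k\}$. The optimal $z$ can then be computed from $\theta$ and $U(\theta)$.

The $\theta$-marginal of the uniform law on $\mathcal B$ is proportional to $w\pi$, where $w=e^U(1-U/k)_+^k\in[0,1]$. Convexity and integration by parts give $\mathbf E_\pi U\le\mathbf E_\pi\langle\theta,\nabla U\rangle=d'$. Hence $U\le100d'$ with probability at least $0.99$, and on that event $w\ge e^{-U^2/k}\ge0.99$. The marginal is therefore within total variation distance $1-\mathbf E_\pi w\le0.02$ of $\pi$.

A uniform sampler with error $1/5$ thus samples $\pi$ with error below $1/4$. By Theorem 1 it needs $\Omega(\sqrt{d'}/\log d')=\Omega(d^{1/4}/\log d)$ calls. ∎
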